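# Underdetermined Blind Identification of Nonnegative Mixtures without Sparseness or Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the mixing matrix from $m$ linear mixtures of $n>m$ nonnegative sources, when some of its columns lie inside the cone of the others. The normalized source vectors are independent samples from an unknown law. The sources may depend on one another and may all be active in every sample. For $m\ge4$ and columns in general position, we prove that the law of the mixtures determines $n$ and the whole mixing matrix if the source density is continuous and positive at the $n$ pure sources. The same holds for generic matrices when $m=3$. Upper and lower bounds on the density do not suffice. For positive densities of Hölder order $\beta>n-2$, two mixtures and distinct columns suffice, and this order is sharp for $m=2$. We then find the optimal exponent of estimation for all $n>m\ge3$ and $\beta>0$, for noiseless data and Hölder densities bounded below, near any matrix in general position with an interior column. With $p$ samples and $n-m\ge3$, the optimal error is of order $p^{-\beta/(2\beta+n-m+2)}$, and an explicit geometric method attains it. The individual source vectors are not determined in this model.

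## 1. Introduction

This paper asks how much of the mixing matrix can be learned from nonnegative data when there are more sources than mixtures, and the sources are neither sparse nor independent. The model is

$$X=AS,\tag{1.1}$$

with nonnegative matrices $X\in\mathbb R^{m\times p}$, $A\in\mathbb R^{m\times n}$ and $S\in\mathbb R^{n\times p}$. Only $X$ is observed. There are $m$ mixtures, $n$ sources and $p$ samples, and we write $q=n-m\ge1$.

After rescaling, every column of the three matrices sums to one. Each sample then has the form $x=As$, with $s$ in the standard simplex $\Delta\subset\mathbb R^n$. It lies in the convex hull $P$ of the columns $a_1,\dots,a_n$ of $A$. The vertices of $P$ can be seen from the outline of the data. Following Sun and Xin [15], we call a column *degenerate* if it lies in the interior of $P$. Such a column leaves no trace on the outline.

Naanaa and Nuzillard [13] solved the case $m\ge n$ under the assumption (NNA) that every source stands alone in some sample. Convex hull methods extend to $n>m$, but they find only the vertices of $P$ [14, 19]. Sun and Xin [15] asked whether NNA is enough when $n>m$. Their examples led them to require also that at most $m-1$ sources be active in each sample. The data then lie on hyperplanes, and for $n=m+1$ they recovered a degenerate column by intersecting these. Nadisic, Vandaele, Cohen and Gillis [12] recovered any number of degenerate columns, again from stand-alone samples and exact sparseness.

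The other identifiability results that we know for such columns assume exact sparseness [7], independent sources [6, 17], or a finite-dimensional family of source laws, such as Dirichlet laws [1, 5] or polynomial densities [9]. As noted in [15], NMR spectra are dependent and nowhere exactly zero.

We show that a statistical form of NNA is enough to determine $A$. Suppose that the normalized columns of $S$ are independent samples from a density $f$ on $\Delta$.

* If $m\ge4$, the columns of $A$ are in general position, and $f$ is continuous and positive at the vertices of $\Delta$, then $n$ and $A$ are identifiable. The same holds for generic $A$ when $m=3$ (Theorem 3.3). Nothing is assumed about the law away from the vertices.
* If $f$ has Hölder order $\beta>n-2$ and is positive at the vertices, then $n$ and $A$ are identifiable for every $m\ge2$ and any distinct columns (Theorem 3.1).
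* For $m\ge3$, columns in general position, at least one degenerate column, and Hölder densities bounded below, we determine the minimax exponent for estimating $A$ (Theorem 4.1). It depends on $m$ and $n$ only through $n-m$.

The main observation is that the samples close to a face of $P$ carry information about the directions from that face to all the other columns, including the degenerate ones.

Several ingredients are classical. Projections of the uniform law on a simplex are splines [3, 4]. A Dirichlet average determines its parameter measure when the total mass is known [2]. The balance of bias and variance near a face resembles tail estimation [10, 11], and the second exponent in (4.1) is the change-point exponent of [8]. The idea of locating a column by hyperplanes through $m-2$ extreme columns comes from [15].

Section 2 states the source assumption and shows by examples that some regularity is needed. Section 3 proves identifiability. Section 4 states the rate theorem and presents the estimator. Section 5 proves the lower bound. Section 6 treats the faster rates available when $n-m\le2$, and section 7 concludes.

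## 2. Source regularity and examples

The columns and the samples lie in $H=\{x:x_1+\dots+x_m=1\}$. We say that $A$ is in *general position* if any $m$ of its columns are linearly independent. Then the facets of $P$ are simplices on $m-1$ columns. Its *ridges*, the faces of codimension two, are simplices on $m-2$ columns. We identify a face with its index set. A *wall* is the convex hull of any $m-1$ columns. Under the overlap condition of [15], every sample lies on a wall.

Densities on $\Delta$ are taken relative to the uniform probability. For $\beta>0$, the class $\mathcal H^\beta$ consists of the functions with bounded derivatives up to order $k=\lceil\beta\rceil-1$, whose derivatives of order $k$ are Hölder with exponent $\beta-k\in(0,1]$. The norm $\|\cdot\|_\beta$ is the sum of these sup norms and Hölder seminorms.

**Assumption NNA-C.** Near each vertex $e_i$ of $\Delta$, the law of $s$ has a density
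$$f_i(s)\prod_{j\ne i}s_j^{\alpha_{ij}-1},$$
where $\alpha_{ij}>0$ and $f_i$ is continuous and positive at $e_i$.

The exponents are unknown. The case $\alpha_{ij}=1$ is that of a density continuous and positive at the vertices. Small exponents describe nearly sparse sources.

We need some standard facts on simplex splines [4], and include their proof.

**Lemma 2.1.** *Let $A$ be in general position, and let $g$ be the density of $As$ on $H$ for uniform $s$. For $x\in P$, let $d(x)$ be the distance to $\partial P$. Then $g\in\mathcal H^q$, and $g$ is a polynomial of degree at most $q$ on each connected open set that misses the walls. Moreover, on $P$,*
$$g\ge c\,d^{\,q},\qquad |\partial^kg|\le C\,d^{\,q-k}\quad(0\le k\le q),\tag{2.1}$$
*with constants locally uniform in $A$.*

*Proof.* For $|J|\ge m$, let $G_J$ be the density on $\mathbb R^m$ of the image of Lebesgue measure on $\mathbb R_+^J$ under $A_J$. Then $g$ is the restriction of $G_{\{1,\dots,n\}}$ to $H$, up to a factor depending only on $m$ and $n$. For $|J|=m$, the function $G_J$ is a multiple of the indicator of the cone of $A_J$. For $i\notin J$,
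$$G_{J\cup\{i\}}(x)=\int_0^\infty G_J(x-ta_i)\,dt,\qquad \partial_{a_i}G_{J\cup\{i\}}=G_J.\tag{2.2}$$
Since any $m$ columns form a basis, each derivative of order $q$ of $G_{\{1,\dots,n\}}$ is a linear combination of such indicators. This proves the regularity statements. It also proves the upper bounds, because $g$ vanishes outside $P$.

Let $\bar a$ be the mean of the columns. Write $x=(1-t)As_0+t\bar a$ with $s_0\in\Delta$ and $t\ge c\,d(x)$. The fiber of $\Delta$ over $x$ contains a copy of the fiber over $\bar a$, scaled by $t$. Hence $g(x)\ge t^qg(\bar a)$. ∎

*Example 1.* Let $A$ and $A'$ be in general position, with the same $n$ and the same hull $P$. Let $g$ and $g'$ be their splines. By (2.1), the density $f'(s)=g(A's)/g'(A's)$ is bounded above and away from zero. The pairs $(A,1)$ and $(A',f')$ produce the same law of $x$. Thus two-sided bounds on the density give no information about the positions of the degenerate columns.

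*Example 2.* Take $m=2$ in Example 1. Near each endpoint of the segment $P$, both splines are multiples of $d^{\,q}$. Hence $f'\in\mathcal H^{q}=\mathcal H^{n-2}$. With two mixtures, Hölder order $n-2$ is therefore not enough.

## 3. Identifiability conditions

### 3.1. Two or more mixtures

Any further smoothness removes the obstruction in Example 2.

**Theorem 3.1.** *Let $m\ge2$. Consider the pairs $(A,f)$, with any number $n$ of sources, in which the columns of $A$ are distinct, $f\in\mathcal H^\beta$ for some $\beta>n-2$, and $f(e_i)>0$ for all $i$. Within this class, the law of $x$ determines $n$ and the set of columns of $A$.*

The following lemma will also be used in section 6. We write $y_+^k=y^k\mathbf 1_{y>0}$.

**Lemma 3.2.** (a) *Let $U\in\mathcal H^\beta(\mathbb R_+^M)$ have bounded support, and let $b_1,\dots,b_M\neq0$. On bounded intervals, the image of $U\,du$ under $u\mapsto b\cdot u$ has density*
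$$\sum_{M-1\le k<\beta}c_k\,y_+^k+r(y),\qquad r\in\mathcal H^\beta.$$
*If $\beta>M-1$, then $c_{M-1}=U(0)/\big((M-1)!\prod b_i\big)$.*

(b) *Let $U\in\mathcal H^\beta(\Delta)$ vanish unless $s_i,s_j\ge c>0$, and let $b_i\ne b_j$. Then the image of $U\,ds$ under $s\mapsto b\cdot s$ has a density in $\mathcal H^\beta$.*

*The coefficients and norms are uniformly bounded if $\|U\|_\beta$, the support and $b$ are bounded, and the quantities assumed nonzero stay away from zero.*

*Proof.* (a) For $M=1$, the density is $|b|^{-1}U(y/b)\mathbf 1_{y/b>0}$. Subtract from $U$ its Taylor polynomial at zero. The remainder, extended by zero, is in $\mathcal H^\beta$, and the jump at zero is $U(0)/b$.

Let $M\ge2$ and $\beta\le1$. Write the density as an integral over $u_2,\dots,u_M$. Changing $y$ by $t$ changes the integrand by $O(|t|^\beta)$, and the domain by a slab of width $O(|t|)$. So the density is in $\mathcal H^\beta$.

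Let $M\ge2$ and $\beta>1$. Integration by parts in $u_1$ shows that $b_1$ times the derivative of the density is the sum of the images of $\partial_1U$ and of $U|_{u_1=0}$. Apply the statement for $\beta-1$ to both, and integrate. Only the second contributes to $c_{M-1}$, and it gives the stated value.

(b) Use $y=b\cdot s$ and the $s_k$ with $k\ne i,j$ as coordinates, and extend $U$ by zero. The density is then the integral of an $\mathcal H^\beta$ function over an orthant that does not depend on $y$. ∎

*Proof of Theorem 3.1.* Suppose two pairs give the same law. Choose a linear functional $\ell$ that is injective on the union of their column sets.

Split $f$ by a smooth partition of unity into one piece near each vertex and pieces supported where two coordinates are bounded below. Apply Lemma 3.2(b) to the latter. At $e_i$, apply Lemma 3.2(a) with $M=n-1$ and $b_j=\ell(a_j-a_i)$.

It follows that the derivatives of order less than $n-2$ of the density of $\ell(x)$ are continuous, and that the derivative of order $n-2$ jumps exactly at the points $\ell(a_i)$. This determines $n$ and the set $\{\ell(a_i)\}$. By the choice of $\ell$, the two column sets agree. ∎

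### 3.2. Three or more mixtures

With more mixtures, continuity at the vertices can replace smoothness.

**Theorem 3.3.** *Let $A\in\mathbb R^{m\times n}$ and $A'\in\mathbb R^{m\times n'}$ be in general position. Let $s$ and $s'$ satisfy NNA-C, and suppose that $As$ and $A's'$ have the same law. If $m\ge4$, then $n=n'$ and $A'$ is a column permutation of $A$. The same holds for $m=3$ if no three lines through three disjoint pairs of columns of $A$ are concurrent.*

*Proof.* The convex hull of the support of the law is $P$. Hence $A$ and $A'$ have the same hull.

Let $a_1$ be a vertex of $P$. Choose a linear functional $\ell$ that vanishes at $a_1$ and is positive on the rest of $P$. For $j\ge2$, put
$$u_j=\ell(a_j)s_j,\qquad v_j=\frac{a_j-a_1}{\ell(a_j)},\qquad \alpha_j=\alpha_{1j}.$$
Then $x-a_1=\sum u_jv_j$ and $\ell(x)=\sum u_j$. As $u\to0$, the density of $u$ is $(C+o(1))\prod u_j^{\alpha_j-1}$. Therefore $\Pr(\ell(x)<h)$ is asymptotic to a multiple of $h^{\alpha_0}$, where $\alpha_0=\sum\alpha_j$. Also, conditionally on $\ell(x)<h$,
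$$\frac{x-a_1}{\ell(x)}\ \longrightarrow\ V=\sum_j D_jv_j\quad\text{in law as }h\to0,$$
where $D$ is Dirichlet with parameters $\alpha_j$. So the law of $x$ determines $\alpha_0$ and the law of $V$.

Multiply $V$ by an independent gamma variable of shape $\alpha_0$. The product has the law of $\sum\Gamma_jv_j$, with independent gamma variables $\Gamma_j$ of shapes $\alpha_j$. Its cumulant generating function is
$$-\sum_j\alpha_j\log(1-\theta\cdot v_j)=\sum_{k\ge1}\frac1k\sum_j\alpha_j(\theta\cdot v_j)^k.$$
This determines all moments of the measure $\sum\alpha_j\delta_{v_j}$, and hence the measure. The $v_j$ are distinct, since no three columns are collinear. Thus $n=n'$, and *the rays from each vertex of $P$ through the other columns are the same for $A$ and $A'$.*

Let $a'$ be a column of $A'$ that is not a vertex of $P$. The ray from a vertex of $P$ through $a'$ contains another column of $A$. That column is not a vertex, because no three columns of $A'$ are collinear.

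Suppose $m\ge4$. Take two vertices $a_1,a_2$, and let $a_i,a_j$ be the columns on the corresponding rays. If $i\ne j$, then $a_1,a_2,a_i,a_j$ are coplanar, contrary to general position. Hence $i=j$, and the two rays meet at $a'=a_i$.

Suppose $m=3$. Take three vertices. By the hypothesis on concurrent lines, the three corresponding columns are not all distinct. Again $a'$ is a column of $A$. Since $n=n'$, the proof is complete. ∎

*Remark.* Both theorems remain true if independent centered Gaussian noise of unknown covariance is added to the normalized samples, as in the model of [18]. Since $As$ is bounded, the covariance is determined by the quadratic growth of the cumulant generating function. The law of $As$ is then determined too.

## 4. Geometric identification method

From now on $m\ge3$. Fix $\beta>0$ and $L>1$. Let $\mathcal F$ be the set of probability densities on $\Delta$ with $f\ge1/L$ and $\|f\|_\beta\le L$. We observe $p$ independent copies of $x=As$, where $s$ has an unknown density in $\mathcal F$. Put

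$$\gamma=\begin{cases}\dfrac{\beta}{2\beta+q+2}&\text{if } q\ge3,\ \text{ or } q=2 \text{ and } \beta\le4,\\[2mm] \dfrac{\beta-q+1}{2\beta+1}&\text{if } q=2\text{ and }\beta>4,\ \text{ or } q=1\text{ and }\beta>1,\\[2mm] \beta/3&\text{if } q=1\text{ and }\beta\le1.\end{cases}\tag{4.1}$$

**Theorem 4.1.** *Let $A_0$ be in general position. For every sufficiently small neighborhood $\mathcal A$ of $A_0$ among normalized nonnegative matrices, the following hold.*

(a) *There is an estimator with $\|\hat A-A\|=O_P(p^{-\gamma})$, uniformly over $\mathcal A\times\mathcal F$.*

(b) *Suppose that $A_0$ has a degenerate column and $(q,\beta)\ne(2,4)$. There is $c>0$ such that, for all large $p$, every estimator satisfies*
$$\sup_{\mathcal A\times\mathcal F}\Pr\big(\|\hat A-A\|\ge c\,p^{-\gamma}\big)\ge\tfrac14.$$
*For $(q,\beta)=(2,4)$, the same bound holds with $(p\log p)^{-\gamma}$ in place of $p^{-\gamma}$.*

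In this section we attain the first exponent in (4.1), for all $q$ and $\beta$. Set
$$h=p^{-1/(2\beta+q+2)},\qquad \varepsilon=h^\beta=(ph^{q+2})^{-1/2}.$$

Choose an interior point $o$ of the hull of $A_0$ that lies on no hyperplane spanned by columns. Take $\mathcal A$ so small that all $m\times m$ determinants formed from the columns and $o$ keep their signs and stay away from zero. For $|I|=m-1$, let $\ell_I$ be the linear functional that vanishes on the columns in $I$ and has $\ell_I(o)=1$. We identify functionals with vectors. Constants are uniform over $\mathcal A\times\mathcal F$.

Split the samples into a fixed number of equal batches. Each step, and each repetition of a step, uses a new batch, whose mean is written $\hat E$. The method is as follows.

1. Estimate each facet of $P$ by a linear program.
2. Correct each facet a fixed number of times, using the samples at distance about $h$ from it.
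3. At each ridge, use the samples at distance about $h$ to find the hyperplanes through the ridge and each other column.
4. Intersect these hyperplanes.

*Remark.* Knowledge of $A_0$ is not essential. Let $A$ range over a compact set of matrices satisfying the hypotheses of Theorem 3.3. The class $\mathcal F$ is compact in the sup norm, and the law of $x$ depends continuously on $(A,f)$. By Theorem 3.3, the pair whose law is nearest to the empirical law in Wasserstein distance gives a uniformly consistent estimate of $A$, up to permutation. Computed from a separate batch, it selects one of finitely many neighborhoods $\mathcal A$. So (a) holds on the whole compact set, up to permutation.

### 4.1. Averages near a face

Fix an index set $I$ and put $M=n-|I|$. Write $s=((1-|u|)w,u)$, where $u=(s_i)_{i\notin I}$, $|u|=\sum u_i$, and $w$ lies in the simplex on $I$. With $x_w=\sum_{i\in I}w_ia_i$, we have
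$$x=x_w+\sum_{i\notin I}u_i(a_i-x_w).$$
The density $\tilde f$ of $(w,u)$ is a constant multiple of $f(s)(1-|u|)^{|I|-1}$. For a polynomial $\pi$, put $U(w,u)=\tilde f(w,u)\pi(x)$. On $|u|\le\frac12$, the functions $U(w,\cdot)$ are bounded in $\mathcal H^\beta$. For a linear map $\hat\Lambda$,
$$\hat\Lambda x=\xi_w+B_wu,\tag{4.2}$$
where $\xi_w=\hat\Lambda x_w$ and $B_w$ has columns $\hat\Lambda(a_i-x_w)$.

Let $K$ be smooth with compact support in $(1,2)$, and put $\tilde K(z)=\int K(y)y^{z-1}dy$. We use two cases:

* $I$ is a facet, $\Lambda=\ell_I$, and $\Phi=K$.
* $I=F\cap F'$ is the ridge between two facets, $\Lambda=(\ell_F+\ell_{F'},\ell_F)$, and $\Phi(y)=K(y_1)(y_2/y_1)^k$.

**Lemma 4.2.** *Fix an integer $Q\ge2$. If $\|\hat\Lambda-\Lambda\|\le\delta\le ch$ and $h\le c$, then*
$$h^{-M}E\big[\Phi(\hat\Lambda x/h)\pi(x)\big]=\sum_{|\sigma|<Q,\ |\kappa|<\beta}h^{|\kappa|-|\sigma|}\int\frac{\xi_w^\sigma\,\partial_u^\kappa U(w,0)}{\sigma!\,\kappa!}\,N_{\sigma\kappa}(w)\,dw+O\big(h^\beta+(\delta/h)^Q\big),$$
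*where $N_{\sigma\kappa}(w)=\int_{\mathbb R_+^M}(\partial^\sigma\Phi)(B_wv)\,v^\kappa\,dv$. Moreover, $N_{\sigma\kappa}=0$ whenever $\tilde K(M+|\kappa|-|\sigma|)=0$.*

*Proof.* Substitute $u=hv$. We have $|\xi_w|\le\delta$, and the entries of the first row of $B_w$ are bounded below by a positive constant. So only bounded $v$ contribute. Expand $\Phi(\xi_w/h+B_wv)$ in $\xi_w/h$, and $U(w,hv)$ in $hv$. This gives the formula.

If $\tilde K(z)=0$, then $K_*(y)=y^{-z}\int_0^yK(t)t^{z-1}dt$ has compact support in $(1,2)$, and $K=yK_*'+zK_*$. Define $\Phi_*$ from $K_*$ as $\Phi$ is defined from $K$. Then
$$\partial^\sigma\Phi=(y\cdot\nabla+z+|\sigma|)\,\partial^\sigma\Phi_*.$$
For $\varphi(v)=(\partial^\sigma\Phi_*)(B_wv)$, scaling gives $\int(v\cdot\nabla\varphi)v^\kappa dv=-(M+|\kappa|)\int\varphi\, v^\kappa dv$. Hence $N_{\sigma\kappa}$ has the factor $z+|\sigma|-M-|\kappa|$, which proves the last claim. ∎

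Fix $Q$ so large that $(p^{-1/(q+1)}/h)^Q\le\varepsilon$. In each case, choose $K$ with $\tilde K(M)=1$ and $\tilde K(z)=0$ at all other integers with $|z|\le n+Q+\beta+2$. This is possible because distinct powers are linearly independent on $(1,2)$.

### 4.2. Facets

For a facet $F$, let $\bar a_F$ be the centroid of that facet for $A_0$. Step 1 minimizes $\ell(\bar a_F)$, subject to $\ell(o)=1$ and $\ell\ge0$ on the batch.

For a small fixed $\eta$, each $i\in F$ and small $t$, the event $\{|x-a_i|<\eta,\ \ell_F(x)<t\}$ has probability at least $ct^{q+1}$. So there are samples $y_i$ within $\eta$ of $a_i$ with $\ell_F(y_i)=O_P(p^{-1/(q+1)})$. These samples and $o$ form a well-conditioned basis. If $\eta$ and $\mathcal A$ are small, the coefficients $\theta_i$ of the $y_i$ in the expansion of $\bar a_F$ are bounded below by a positive constant.

Since $\ell_F$ is feasible, the error $e=\hat\ell-\ell_F$ satisfies
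$$e(o)=0,\qquad e(y_i)\ge-\ell_F(y_i),\qquad \sum_i\theta_ie(y_i)\le0.$$
Therefore $\|e\|=O_P(p^{-1/(q+1)})$.

For step 2 we have $M=q+1$. Put $K_1(y)=-yK(y)/q$ and
$$\hat\Omega=h^{-q-1}\hat E\big[K(\hat\ell(x)/h)\,xx^T\big],\qquad \hat\omega=h^{-q}\hat E\big[K_1(\hat\ell(x)/h)\,x\big].\tag{4.3}$$
Find $\hat e\in o^\perp$ such that $\hat\Omega\hat e-\hat\omega$ is orthogonal to $o^\perp$, and replace $\hat\ell$ by $\hat\ell-\hat e$.

To analyze this correction, let
$$\Omega=\frac{1}{q!\prod_{i\notin F}\ell_F(a_i)}\int x_wx_w^T\,\tilde f(w,0)\,dw.\tag{4.4}$$
This form is uniformly definite on $o^\perp$. Suppose $\|e\|\le\delta$, and let $b_i=\ell_F(a_i)+O(\delta)$ be the entries of $B_w$.

For $K$, only the terms with $|\sigma|=|\kappa|$ survive in Lemma 4.2, and $N_{00}=1/(q!\prod b_i)$. For $K_1$, only the terms with $|\sigma|=|\kappa|+1$ survive, and
$$N_{10}=\frac{\int K_1'(y)y^q\,dy}{q!\prod b_i}=\frac1{q!\prod b_i}.$$
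The kernels are nonzero with probability $O(h^{q+1})$. So the standard deviations of $\hat\Omega$ and $\hat\omega$ are $O(\varepsilon)$ and $O(h\varepsilon)$. If $(\delta/h)^Q=O(\varepsilon)$, we obtain
$$\hat\Omega=\Omega+O_P(\delta+\varepsilon),\qquad \hat\omega=\Omega e+O_P(\delta^2+h\varepsilon).$$
The corrected error is thus $O_P(\delta^2+h\varepsilon)$. The condition on $\delta$ holds initially and is preserved. After a fixed number of corrections, every facet is known to within $O_P(h\varepsilon)$.

### 4.3. Degenerate columns

Let $I=F\cap F'$ be a ridge, so that $M=q+2$. For $i\notin I$, write $\Lambda a_i=c_i(1,t_i)$ with $c_i>0$. The numbers $t_i\in[0,1]$ are distinct by general position, and their order is constant on $\mathcal A$.

Form $\hat\Lambda$ from the corrected facets and put $y=\hat\Lambda x$. Step 3 computes
$$\hat\mu_k=\frac{\hat E\,[K(y_1/h)(y_2/y_1)^k]}{\hat E\,[K(y_1/h)]},\qquad 1\le k\le M.$$
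In Lemma 4.2, the surviving terms other than $\sigma=\kappa=0$ are $O(\delta)$. Let $T=\sum D_it_i$, with $D$ uniform on the simplex. Polar coordinates on the orthant give
$$N_{00}=\frac{E\,T^k}{(M-1)!\prod c_i}+O(\delta).$$
The normalized averages have standard deviation $O((ph^{q+2})^{-1/2})=O(\varepsilon)$. Hence $\hat\mu_k=E\,T^k+O_P(\varepsilon)$. The unknown density has cancelled in the ratio.

The moments of the uniform law on a simplex give
$$\sum_{k\ge0}\binom{M+k-1}{k}E\,T^k\,z^k=\prod_{i\notin I}(1-t_iz)^{-1}.$$
So the coefficients of $\prod(z-t_i)$ are polynomials in the first $M$ moments of $T$. The roots are uniformly separated. Substituting the $\hat\mu_k$ therefore gives every $t_i$ to within $O_P(\varepsilon)$.

The functional $\ell_F-t_i(\ell_F+\ell_{F'})$ vanishes on the ridge and on $a_i$. For step 4, choose a facet that does not contain $i$. Its columns and $a_i$ form a basis. Its $m-1$ ridges therefore give $m-1$ independent linear equations for $a_i$. Together with $a_i\in H$, they determine $a_i$ to within $O_P(\varepsilon)$.

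This proves Theorem 4.1(a) in the first case of (4.1).

## 5. Optimality

We now prove Theorem 4.1(b). Let $A=A_0$, with $a_n$ degenerate. Obtain $A'$ by moving $a_n$ within $H$ to a point $a_n'$ at a small distance $\varepsilon$, which is a free parameter in this section. The hull $P$ does not change. Let $g$ and $g'$ be the two splines, and put $D=g'-g$. We shall approximate $D/g$ by a function of small Hölder norm.

**Lemma 5.1.** *On $P$ we have $|\partial^kD|\le C\varepsilon\,d^{\,q-k}$ for $0\le k\le q-1$.*

*Proof.* By (2.2), each derivative of order $q-1$ of $g$ is a linear combination of the lengths of the intervals
$$\{t\ge0:\ x-ta_n\in\operatorname{cone}(A_J)\},\qquad J\subset\{1,\dots,n-1\},\quad |J|=m.$$
The same combination, with $a_n'$, gives the derivative of $g'$. Applying $\ell_F$ for the facet $F$ nearest to $x$ shows that $t\le Cd(x)$ on all these intervals.

Let $x_j,\lambda_j,\lambda_j'$ be the coordinates of $x,a_n,a_n'$ in the basis $A_J$. General position gives $\lambda_j\ne0$. If $t$ belongs to just one of the two intervals, then some $x_j$ lies between $t\lambda_j$ and $t\lambda_j'$. Thus $|t-x_j/\lambda_j|\le C\varepsilon d(x)$. This proves the case $k=q-1$. The other cases follow by integrating from the nearest boundary point. ∎

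Let $\rho(x)$ be the distance to the union $R$ of the ridges. Let $W$ be the union of the walls of $A$ and $A'$ that are not facets. Then
$$d\ge c\rho\quad\text{on }W.\tag{5.1}$$
Indeed, let $x$ lie on such a wall $I$, and let $F$ be the nearest facet. Applying $\ell_F$ shows that the total weight of $x$ on $I\setminus F$ is at most $Cd(x)$. The columns in $I\cap F$ lie in a single ridge, so (5.1) follows.

**Local approximations.** Take a Whitney cover of $P\setminus R$ by open balls $B_k\subset H$ with bounded overlap. The centers $x_k$ lie in $P$, and the radii are $r_k=\eta\rho(x_k)$ for a small fixed $\eta$. Let $\chi_k$ be a subordinate partition of unity with $|\partial^j\chi_k|\le C_jr_k^{-j}$. Since $\dim R=m-3$, there are $O(r^{3-m})$ balls with radius between $r$ and $2r$.

Let $r_0=(\Gamma\varepsilon)^{1/\beta}$, where $\Gamma$ is a large constant. Fix a small $\tau_0>0$ and a number $\theta>0$ with $\theta(\beta-q+1)\le\beta$. We define $\psi_k$ on $B_k$ in three cases.

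(i) Suppose $r_k<r_0$. Put $\psi_k=0$. By (2.1) and Lemma 5.1, $|\psi_k-D/g|\le C\varepsilon$.

(ii) Suppose $r_k\ge r_0$ and $3B_k\not\subset P$. By (5.1), the ball $3B_k$ misses $W$ if $\eta$ is small. On $3B_k\cap P$, both splines are polynomials of degree at most $q$ that vanish to order $q$ on a piece of a facet $F$. So both are multiples of $\ell_F^q$, and $D/g$ is a constant of size $O(\varepsilon)$. Let $\psi_k$ be this constant.

(iii) Suppose $r_k\ge r_0$ and $3B_k\subset P$. Put $\tau=\tau_0(r_0/r_k)^\theta$. Convolve $g$ and $D$ with a smooth kernel of radius $\tau r_k$ that reproduces polynomials of degree at most $q$. Call the results $g_k$ and $D_k$, and put $\psi_k=D_k/g_k$.

In case (iii), $d$ is comparable to $r_k$ on $2B_k$. Rescale the ball to unit size, and divide $g$ and $D$ by $r_k^q$. Then $g\ge c$, the derivatives of $g$ up to order $q$ are bounded, and those of $D$ up to order $q-1$ are $O(\varepsilon)$. In these units,
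$$|g_k-g|\le C\tau^q,\qquad |D_k-D|\le C\varepsilon\tau^{q-1},\qquad |\partial^jg_k|+\varepsilon^{-1}|\partial^jD_k|\le C_j\tau^{-(j-q+1)_+}.$$
In particular, $g_k\ge c/2$ for small $\tau_0$. The function $j\mapsto(j-q+1)_+$ is superadditive, and it is affine between consecutive integers. The quotient rule and interpolation therefore give, in the original units,
$$\|\chi_k\psi_k\|_\beta\le C\varepsilon\, r_k^{-\beta}\tau^{-(\beta-q+1)_+}\le C\varepsilon\, r_0^{-\beta}=C/\Gamma.\tag{5.2}$$
The bound $C/\Gamma$ also holds in case (ii).

In case (iii), we have $|\psi_k-D/g|\le C\varepsilon\tau^{q-1}$. This difference vanishes at distance greater than $\tau r_k$ from $W$, because the kernel reproduces polynomials. The remaining part of $B_k$ has volume $O(\tau r_k^{m-1})$. Thus
$$\int_{B_k}(\psi_k-D/g)^2g\le C\varepsilon^2\tau^{2q-1}r_k^{q+m-1}.$$

**Summation.** Put $\psi=\sum\chi_k\psi_k$. By bounded overlap, $\|\psi\|_\beta\le C/\Gamma$. Summing over dyadic radii $r$ gives
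$$\mathcal E:=\int_P(\psi-D/g)^2g\le C\varepsilon^2\Big(r_0^{q+2}+\sum_{r_0\le r\le1}(r_0/r)^{\theta(2q-1)}\,r^{q+2}\Big).\tag{5.3}$$

In the first case of (4.1), with $(q,\beta)\ne(2,4)$, we have $(2q-1)\beta>(q+2)(\beta-q+1)$. So $\theta$ can be chosen with $\theta(2q-1)>q+2$. Then
$$\mathcal E\le C\varepsilon^{2+(q+2)/\beta}=C\varepsilon^{1/\gamma}.$$

In the second case of (4.1), take $\theta=\beta/(\beta-q+1)$. Now $\theta(2q-1)<q+2$, so
$$\mathcal E\le C\varepsilon^{2+(2q-1)/(\beta-q+1)}=C\varepsilon^{1/\gamma}.$$
For $(q,\beta)=(2,4)$, the same choice of $\theta$ gives $\mathcal E\le C\varepsilon^{1/\gamma}\log(1/\varepsilon)$.

In the third case of (4.1), take $\theta=1$, and use $\psi_k=D/g$ on the balls of type (iii) with $r_k\ge r_0/\varepsilon$. There $D/g$ is $O(\varepsilon)$ and has Lipschitz constant $O(1/r_k)$. Hence $\|\chi_k\psi_k\|_\beta\le C\varepsilon^{1-\beta}r_k^{-\beta}\le C/\Gamma$. The sum in (5.3) now stops at $r_0/\varepsilon$, and $\mathcal E\le Cr_0^3\le C\varepsilon^{1/\gamma}$.

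**The two hypotheses.** Let $Z=\int(1+\psi)g$ and $f(s)=(1+\psi(As))/Z$. Since $L>1$, we have $f\in\mathcal F$ for large $\Gamma$. Since $\int D=0$, we also have $|Z-1|\le\mathcal E^{1/2}$.

The pairs $(A,f)$ and $(A',1)$ give the densities $(1+\psi)g/Z$ and $(1+D/g)g$. Their $\chi^2$ divergence is at most $C\mathcal E$. Take $\varepsilon=cp^{-\gamma}$, or $c(p\log p)^{-\gamma}$ in the critical case. For small $c$, the two laws of the full sample are within $1/2$ in total variation. By Le Cam's two-point argument [16], every estimator has error at least $\varepsilon/2$, with probability at least $1/4$, under one of them. This proves Theorem 4.1(b). ∎

## 6. Extension to one or two extra sources

It remains to prove Theorem 4.1(a) in the last two cases of (4.1). Here it is better to detect the creases of the density along the walls.

### 6.1. Smooth densities

Suppose $\beta>q$, and fix any $I$ with $|I|=m-1$. Let $\hat\ell(o)=1$, and let $e=\hat\ell-\ell_I$ have small norm at most $\delta$. Use the coordinates (4.2), with $b_i=\hat\ell(a_i-x_w)$.

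Split $U$ with a smooth cutoff that equals one for $|u|\le\frac14$ and zero for $|u|\ge\frac12$. To the first part, apply Lemma 3.2(a) for each $w$. On the second part, $\hat\ell(x)$ can be close to zero only if two coordinates $s_i,s_j$ are bounded below and $\ell_I(a_i),\ell_I(a_j)$ have opposite signs. After a further partition of unity, Lemma 3.2(b) applies.

Consequently, on a fixed interval about zero, the law of $\hat\ell(x)$ weighted by $\pi(x)$ has density
$$\int\sum_{q\le k<\beta}c_k(w)\,(y-\xi_w)_+^k\,dw+r(y),\qquad c_q(w)=\frac{U(w,0)}{q!\prod b_i},\tag{6.1}$$
where the $c_k$ and $\|r\|_\beta$ are bounded.

Take $K$ and $K_1$ from section 4.2. Add to each a smooth function supported in $(-2,-1)$, so that all its moments on $\mathbb R$ of order less than $\beta$ vanish. On $y>0$, the only nonzero moments of these orders remain
$$\int_0^\infty Ky^q\,dy=1,\qquad \int_0^\infty K_1y^{q-1}\,dy=-1/q.$$
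Use these kernels in (4.3), with a bandwidth $h\to0$ such that $\delta=o(h)$ and $h\ge h_*=p^{-1/(2\beta+1)}$.

The term $r$ contributes $O(h^{\beta+1})$ to each expectation. Each batch mean has standard deviation $O((h/p)^{1/2})=O(h^{\beta+1})$. Expanding $(y-\xi_w)^k$ in (6.1) gives
$$\hat\Omega=\Omega+O_P(\delta+h^{\beta-q}),\qquad \hat\omega=\Omega e+O_P(\delta^2+h^{\beta-q+1}).$$
Here $\Omega$ is given by (4.4) with $I$ in place of $F$. It is uniformly definite on $o^\perp$, possibly negative. Put $\lambda=\beta-q+1>1$. The correction of section 4.2 then leaves an error $O_P(\delta^2+h^\lambda)$.

Start from the estimator of section 4, whose error is a negative power of $p$. If the current rate is $\delta$, choose $h=\max(\delta^{1/\sqrt\lambda},h_*)$. The new rate is $\max(\delta^2,\delta^{\sqrt\lambda},h_*^\lambda)$. After a fixed number of corrections, every $\ell_I$ is known to within $O_P(h_*^\lambda)$. Intersecting $m-1$ independent hyperplanes through each column proves the second case of (4.1).

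### 6.2. One extra source and rough densities

Suppose $q=1$ and $\beta\le1$. Step 1 gives the facets with error $\delta=O_P(p^{-1/2})$. At each ridge, the three numbers $t_i$ are $0$, $t_*$ and $1$. By step 4, it suffices to estimate $t_*$. It lies in a fixed compact interval $\mathcal T\subset(0,1)$.

Put $y=\hat\Lambda x$. For fixed $w$, the density of $y$ is an integral of $\tilde f(w,\cdot)$ along a segment in the three-dimensional orthant. So it equals $\tilde f(w,0)G_w(y)+R_w(y)$, where $G_w$ is proportional to the length of the segment.

Away from the edges of its supporting wedge, $G_w$ is piecewise affine in $y_2$. It has one kink, at $y_2=t_*y_1+O(\delta)$, where its slope drops by at least $c$. For small $\rho\ge\delta$ and $|y|,|y'|=O(\rho)$,
$$|R_w(y)-R_w(y')|\le C\rho|y-y'|^\beta+C\rho^\beta|y-y'|\le C\rho|y-y'|^\beta.$$

Let $\varphi\ge0$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. For a small constant $\eta$ and small $h\ge p^{-1/3}$, put $\rho=\eta h^{1-\beta}$ and
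$$T_h(t)=-\hat E\Big[\mathbf 1_{\rho<y_1<2\rho}\ \varphi''\Big(\frac{y_2-ty_1}{h}\Big)\Big],\qquad t\in\mathcal T.$$
Integrate by parts twice in $y_2$. The kink contributes at least $c\rho h^2$ to the mean if $|t-t_*|\le h/(8\rho)$. It contributes nothing if $|t-t_*|\ge2h/\rho$. The remainder contributes $O(\rho^2h^{1+\beta})=O(\eta\rho h^2)$. The standard deviation is
$$O\big(\rho(h/p)^{1/2}\big)=O\big(\rho h^2(ph^3)^{-1/2}\big).$$

Start from a small constant $h$, and halve it repeatedly down to $p^{-1/3}$, using one batch for all scales. At each scale, maximize $T_h$ over a fixed grid of mesh $h/(8\rho)$ in $\mathcal T$. After the first scale, search only within $3h'/\rho'$ of the previous maximizer, where primes denote the previous scale.

Call a scale successful if its maximizer is within $2h/\rho$ of $t_*$. At the first scale, and after a success, the search involves only boundedly many grid points, from a deterministic set. One of them is within $h/(8\rho)$ of $t_*$. By Chebyshev's inequality, the first failure occurs at scale $h$ with probability at most $C/(ph^3)$.

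Thus all scales above $h_1$ succeed, except with probability $C/(ph_1^3)$. The later scales move the estimate by $O(h_1^\beta)$ in total. Taking $h_1$ to be a large multiple of $p^{-1/3}$ gives the error $O_P(p^{-\beta/3})$. This completes the proof of Theorem 4.1. ∎

## 7. Concluding remarks

Degenerate columns can be identified without sparseness, independence or a parametric source law. For $m\ge4$ and columns in general position, it is enough that the source density be continuous and positive at the pure sources. The number of sources, which in [15] may require additional knowledge, is then determined as well. For Hölder densities bounded below, each source beyond the number of mixtures has an exact cost: when $n-m\ge3$, accuracy $\varepsilon$ requires on the order of $\varepsilon^{-2-(n-m+2)/\beta}$ samples.

The results have limits. Once $A$ is known, a typical sample still has an $(n-m)$-dimensional polytope of preimages, so recovering $S$ needs further information. The rates concern independent noiseless samples, with $n$ and $\beta$ known. At $(q,\beta)=(2,4)$, the upper and lower bounds differ by a factor $(\log p)^{1/3}$. We have not tested the method numerically. Rates under additive noise and adaptation to an unknown $\beta$ remain open.
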